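# More Data, Fewer Matrix–Vector Products: A Sharp Tradeoff for Data-Driven Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how many products with the matrix of recorded states are needed to compute a finite-horizon linear quadratic optimal input from the last recorded state. Consider $n$ states, $m$ inputs, one regulated output, horizon $N$, and a noise-free trajectory of length $T=n+(m+1)\ell-1$. For almost every plant and input, the record with $\ell=1$ already determines the plant. We show that $\lceil n/\ell\rceil+1$ products then suffice for the exact solution, and that every adaptive randomized method needs at least $\lfloor (n-N)/\ell\rfloor$. Redundant samples thus replace computation at a precise exchange rate. The same law holds in the worst case, up to logarithmic factors, for approximate solutions from polynomially conditioned data with sufficiently small inverse-polynomial noise, when $m$ is fixed, $\ell\le n/4$ and $\ell\le N\le n$. In contrast, the exact feedback gain requires at least $n-N$ products for every record length.**

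## I. INTRODUCTION

Data-driven control replaces the model of a plant by a recorded trajectory [2], [3], [4]. For a large plant, the record is a large dense matrix, which gradient, Krylov and other matrix-free solvers access through matrix–vector products [5]. It is therefore natural to regard additional samples as a computational burden.

Baghbadorani, Mohajerin Esfahani and Grammatico [1] observed an effect in the opposite direction. Their first-order methods for data-driven linear quadratic regulation (LQR) needed fewer iterations on longer records, and they suggested that richer information simplifies the solver's task. However, $n+m$ generic noise-free transitions already determine the plant. This raises a question that does not depend on any solver: *can samples that add no information make a control problem easier for the best possible algorithm, and by how much?*

Existing theory does not answer it. Data informativity and experiment design determine how many samples are needed, without counting computation [6], [7]. Tradeoffs between time and data are known in statistics, typically for particular methods [8], [9] or under hardness assumptions [10]. Unconditional lower bounds on matrix–vector products are known for general linear systems [11], [12], but their hard matrices lack the shift relations of a redundant trajectory.

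Here we determine the tradeoff for the optimal input from the last recorded state. Let $T=n+(m+1)\ell-1$, and let one output be regulated.

- **Exact data.** For almost every plant and input, the number of products needed for the exact solution lies between $\lfloor(n-N)/\ell\rfloor$ and $\lceil n/\ell\rceil+1$ (Corollary 1).
- **Noisy data.** For polynomially conditioned data with small inverse-polynomial noise, an approximate solution takes between $\Omega(n/(\ell\log n))$ and $\mathcal O((n/\ell)\log n)$ products in the worst case. This holds for fixed $m$, $\ell\le n/4$ and $\ell\le N\le n$ (Corollary 2).
- **Feedback gain.** The exact gain requires at least $n-N$ products, however long the record is (Theorem 3).

For fixed $m$ and $N$, lengthening an exact record by a constant factor therefore reduces the count from about $n$ to a constant. No method that first computes the model or the gain can achieve this. To our knowledge, these are the first matching bounds that relate record length to computation in data-driven control. They do not predict the iteration counts in [1], where a single iteration handles $T\times n$ matrix variables.

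Our algorithm combines the weaving of trajectories used in data-driven simulation [3] with random projection. Trading the number of projections against the length of a Krylov sequence is the idea of the block Wiedemann algorithm [13], and observability from random outputs is studied in [14]. The main contributions are the lower bounds and the analysis under noise.

Section II sets up the problem, Section III gives the algorithm, and Section IV gives the lower bounds. Open questions follow in Section V, and the longer proofs are in the Appendix.

**Notation**: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, $M^+$ the pseudoinverse and $\otimes$ the Kronecker product. $Z$ is the cyclic forward shift, of the size required by the context. "Almost every" refers to Lebesgue measure.

## II. LINEAR QUADRATIC CONTROL VIA MATRIX–VECTOR PRODUCTS

### A. Control problem and data

An unknown plant
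$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,$$
has produced the record
$$U=[u(0),\dots,u(T-1)],\qquad X=[x(0),\dots,x(T)].$$
For fixed $U$, the matrix $X$ is a polynomial function of $\theta=(A,B,x(0))$.

Given $C\in\mathbb R^{p\times n}$, we seek the continuation $u(T+k)=v(k)$ that minimizes
$$J(v)=\sum_{k=0}^{N-1}\Big(|v(k)|^2+|Cx(T+k+1)|^2\Big). \tag{1}$$
This is finite-horizon LQR from $x(T)$ with state weight $C^\top C$. We write $v^\star$ for the minimizer and $J^\star$ for the minimum. The first optimal gain is denoted by $K$, so $v^\star(0)=Kx(T)$.

Fix a depth $1\le\ell\le T$. For a signal matrix such as $X$ or $U$, the subscript $j$ selects the columns $j,\dots,j+T-\ell$. Define
$$D_\ell=\begin{bmatrix}X_0\\U_0\\\vdots\\U_{\ell-1}\end{bmatrix}\in\mathbb R^{(n+m\ell)\times(T-\ell+1)}.$$
Every vector $g$ defines a trajectory window, because
$$X_{j+1}g=AX_jg+BU_jg,\qquad 0\le j<\ell. \tag{2}$$
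If $D_\ell$ has full row rank, all windows of $\ell$ steps arise in this way. For $\ell=1$ this is the usual rank condition, which determines $(A,B)$. The matrix $D_\ell$ is square exactly when $T=n+(m+1)\ell-1$.

**Lemma 1 (Generic rank)** *For almost every $(U,\theta)$, the matrix $D_\ell$ has full rank.* ■

*Proof.* Minors are polynomials, so one example suffices. Take $x(0)=0$. Let $u(i\ell-1)$ be the $i$th unit vector for $i=1,\dots,m$, and let $u$ vanish at all other times. We call this the *pulse experiment*. Choose $B=[0,\dots,0,B_m]$ and $A$ such that $M=[B_m,AB_m,\dots,A^{n-1}B_m]$ is invertible. In a long record, the first $m\ell+n$ columns of $D_\ell$ form $\operatorname{diag}(I,M)$ up to permutations. Hence $D_\ell$ has full rank for every $T$. ■

### B. Computational model

A *method* knows $U$, $C$, all dimensions and a noise bound $\eta\ge0$. The stored states form a matrix $\tilde X$ with $\|\tilde X-X\|\le\eta$. A *product* returns $\tilde Xg$ or $\tilde X^\top c$ for a vector chosen by the method.

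The choices and the output are Borel functions of the earlier answers and a random seed. Arithmetic is exact, and we count the largest number of products used. Other computation is free, so the lower bounds cover all stepsize rules, smoothing schemes and preconditioners built from products.

## III. A METHOD THAT TRADES SAMPLES FOR PRODUCTS

### A. Compression and weaving

Algorithm 1 represents the future trajectory by overlapping windows $g_1,\dots,g_N$. It asks consecutive windows to agree in $q$ random projections of the state.

---

**Algorithm 1** Compressed weaving

**Require:** depth $\ell$, number of projections $q$, noise bound $\eta$.

1. Draw $S\in\mathbb R^{q\times n}$ with independent $\mathcal N(0,1/q)$ entries, and compute $Y=S\tilde X$.
2. Let $g_0$ be the last unit vector of $\mathbb R^{T-\ell+1}$. Compute the affine map from $v$ to the least-norm solution $(g_1,\dots,g_N)$ of
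$$\begin{aligned}\min\ \ &\sum_{k=1}^N\Big(\sum_{j=0}^{\ell-1}|Y_jg_k-Y_{j+1}g_{k-1}|^2+\eta^2|g_k|^2\Big)\\ \text{s.t.}\ \ &U_jg_k=u(T-\ell+k+j),\quad 0\le j<\ell,\ 1\le k\le N.\end{aligned} \tag{3}$$
3. Form affine predictions $\hat y_k(v)$ of $Cx(T+k)$ for $1\le k\le N$:
   - If $p\le(m+1)N$, compute $C\tilde X$ and set $\hat y_k(v)=C\tilde X_\ell g_k(v)$.
   - Otherwise, compute $\tilde X_\ell g_k(v)$ for $v=0$ and for the $m$ unit pulses in $v(0)$. Multiply by $C$, and extend to all $v$ by superposition and time invariance.
4. Return the minimizer $\hat v$ of $\hat J(v)=|v|^2+\sum_k|\hat y_k(v)|^2$.

---

The algorithm uses $q+\bar p$ products, where $\bar p=\min\{p,(m+1)N\}$, and polynomially many other operations.

### B. Exact data

**Theorem 1 (Exact solution)** *Let $\eta=0$, let $(A,B)$ be controllable, and let $D_\ell$ have full row rank. With $q=\lceil n/\ell\rceil+m-1$, Algorithm 1 returns $v^\star$ with probability one. If $A$ has distinct eigenvalues, $q=\lceil n/\ell\rceil$ suffices.* ■

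### C. Noisy data

Theorem 1 relies on an observability matrix that may be very ill conditioned. To obtain stability, we split the record into $\ell$ frequency bands, each of which occupies few directions of the state space. The splitting uses a classical Jackson-type window. From now on, $\nu=\lfloor(\ell-1)/2\rfloor$.

**Lemma 2 (Window)** *For every integer $b\ge1$, there are $\varphi_0,\dots,\varphi_{\ell-1}\ge0$ with sum one such that $\varphi_\nu\ge1/\ell$ and*
$$\Big|\sum_j\varphi_je^{\mathrm ij\omega}\Big|\le4^{-b}\qquad\text{whenever }\ 4\pi b/\ell\le|\omega|\le\pi.$$
■

**Lemma 3 (Stable compression)** *Fix any $X\in\mathbb R^{n\times(T+1)}$ and an integer $b\ge1$. Let $S$ be as in Algorithm 1 with $q\ge160\,b(T+1)/\ell$. With probability at least $1-(\ell+1)e^{-5b}$, we have $\|S\|\le3\sqrt n$ and, for all $h\in\mathbb R^{T+1}$,*
$$|XZ^\nu h|\le2\ell\max_{0\le j<\ell}|SXZ^jh|+7\ell\sqrt n\,4^{-b}\|X\|\,|h|. \tag{4}$$
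■

For $\kappa\ge2$, we call an instance *$(\ell,\kappa)$-regular* if $D_\ell$ has full row rank and each of
$$n,\quad T,\quad N,\quad \|X\|,\quad \|U\|,\quad \|B\|,\quad \|C\|,\quad \|D_\ell^+\|,\quad \max_{0\le k\le N+\ell}\|A^k\|$$
is at most $\kappa$.

**Theorem 2 (Stable solution)** *There is an absolute constant $c_\ast\ge1$ with the following property. Let the instance be $(\ell,\kappa)$-regular, let $0<\eta\le1/\kappa$, and set*
$$b=\lceil\log_4(1/\eta)\rceil,\qquad q=\lceil160\,b(T+1)/\ell\rceil.$$
*With probability at least $1-\eta$, Algorithm 1 returns $\hat v$ with $J(\hat v)\le J^\star+\kappa^{c_\ast}\eta$.* ■

## IV. LOWER BOUNDS FOR ALL METHODS

### A. Exact data

The first lower bound applies to almost every plant.

**Theorem 3 (Necessity for exact solutions)** *Let $\eta=0$, $p=1$ and $C\ne0$, and fix the input $U$.*

*(i) Suppose that $D_\ell$ has full column rank for at least one $\theta$. Consider a method that uses fewer than $\lfloor(n-N)/\ell\rfloor$ products. For almost every $\theta$, it returns $v^\star$ with probability zero.*

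*(ii) Let $T$ and $U$ be arbitrary, and consider a method that uses fewer than $n-N$ products. For almost every $\theta$, it returns $K$ with probability zero.* ■

Almost every plant is controllable with distinct eigenvalues. Lemma 1 and Theorems 1 and 3 therefore give the following law.

**Corollary 1 (Exact tradeoff)** *Let $\eta=0$, $p=1$, $C\neq0$ and $\lambda=(T-n+1)/(m+1)\ge1$. Let $q^\star$ be the least number of products with which a method finds $v^\star$ almost surely for almost every $\theta$. For almost every input,*
$$\Big\lfloor\frac{n-N}{\lceil\lambda\rceil}\Big\rfloor\ \le\ q^\star\ \le\ \Big\lceil\frac n{\lfloor\lambda\rfloor}\Big\rceil+1.$$
■

If $\lambda$ is an integer and $N\le\lambda$, the two bounds differ by at most three products.

### B. Approximate solutions

The next result shows that the tradeoff persists without infinite accuracy or extreme conditioning. Its proof uses the window of Lemma 2 to hide a linear system of size about $n/\ell$ in the record.

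**Theorem 4 (Necessity for approximate solutions)** *Let $n$ exceed an absolute constant, and suppose that*
$$m\le n,\quad 4\ell\le n,\quad \ell\le N\le n,\quad T=n+(m+1)\ell-1,\quad p=1.$$
*Let $0\le\eta<1$ and $b=\lceil\log_4(1/\eta)\rceil$, with $b=\infty$ if $\eta=0$. Suppose a method achieves $J(\hat v)\le J^\star+1$ with probability at least $2/3$ on every controllable $(\ell,n^{10})$-regular instance with noise at most $\eta$. Then it uses at least*
$$\frac{n}{4\ell\,\min\{2\ell-1,\,8b\}}$$
*products.* ■

Theorems 2 and 4 together yield the noisy counterpart of Corollary 1.

**Corollary 2 (Noisy tradeoff)** *In the setting of Theorem 4, fix $m$ and a constant $\gamma\ge10c_\ast$, and let $\eta=n^{-\gamma}$. The optimal number of products lies between $\Omega(n/(\ell\log n))$ and $\mathcal O((n/\ell)\log n)$.* ■

## V. CONCLUSION AND FUTURE WORK

Samples that carry no new information can still reduce the computation needed for control. For a generic exact record, one regulated output and $N\ll n$, the optimal input costs about $n/\ell$ products, whereas the gain always costs about $n$.

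Several questions remain open. The bounds of Corollary 2 differ by a factor of order $\log^2n$, and Theorem 4 does not cover horizons $N<\ell$. For approximate solutions from noise-free, well-conditioned data, our lower bound is only of order $n/\ell^2$. Noise of constant size would require a statistical analysis.

## APPENDIX

### A. Proof of Theorem 1

By controllability, $A$, and hence $A^\top$, has at most $m$ nontrivial invariant factors. It has only one if its eigenvalues are distinct. Split $\mathbb R^n$ into the corresponding cyclic subspaces of $A^\top$, with dimensions $n_i$ and generators $h_i$.

There are at most $q$ vectors $(A^\top)^{j\ell}h_i$ with $0\le j<\lceil n_i/\ell\rceil$. If they are among the rows of $S$, then $S,SA,\dots,SA^{\ell-1}$ have no common kernel. A minor of the stacked matrix is therefore a nonzero polynomial in $S$, so the same holds almost surely for Gaussian $S$.

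Fix $v$ and continue the true trajectory with it. Set $g_0^\circ=g_0$ and
$$g_k^\circ=D_\ell^+\big(x(T-\ell+k);\,u(T-\ell+k);\dots;u(T+k-1)\big),\qquad k\ge1. \tag{5}$$
By (2), $X_jg_k^\circ=x(T-\ell+k+j)$ for $0\le j\le\ell$. Thus $g^\circ$ is feasible in (3) with value zero, and the minimizer $g$ also has value zero.

For a given $k$, put $\delta_j=X_jg_k-X_{j+1}g_{k-1}$. The input constraints and (2) give $\delta_j=A^j\delta_0$ for $j<\ell$. Since $S\delta_j=0$ for these $j$, we obtain $\delta_0=0$. By induction on $k$, every $g_k$ represents the true window. Hence $X_\ell g_k=x(T+k)$ and $\hat J=J$. ■

### B. Proofs of Lemmas 2 and 3

*Lemma 2.* Put $L=\lfloor\nu/b\rfloor+1\ge\ell/(2b)$, and define $\varphi$ by
$$\sum_j\varphi_je^{\mathrm i(j-\nu)\omega}=\Big|\frac1L\sum_{j=0}^{L-1}e^{\mathrm ij\omega}\Big|^{2b}.$$
The right side has degree $b(L-1)\le\nu$, and its coefficients are nonnegative with sum one. As the function is nonnegative, its constant coefficient is the largest, so $\varphi_\nu\ge1/\ell$. For $2\pi/L\le|\omega|\le\pi$, the average inside the modulus has size at most $\pi/(L|\omega|)\le1/2$. Finally, $2\pi/L\le4\pi b/\ell$. ■

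*Lemma 3.* For $a=0,\dots,\ell-1$, define
$$F_a=\sum_{j=0}^{\ell-1}\varphi_j\,e^{2\pi\mathrm ia(j-\nu)/\ell}Z^j.$$
Then $\sum_aF_a=\ell\varphi_\nu Z^\nu$, and therefore
$$|XZ^\nu h|\le\sum_a|XF_ah|. \tag{6}$$

Each $F_a$ is diagonal in the Fourier basis. By Lemma 2, its eigenvalues have modulus at most $4^{-b}$ outside an arc of length $8\pi b/\ell$. This arc contains at most $5b(T+1)/\ell$ of the $T+1$ frequencies. Let $P_a$ project onto them, so that $\|F_a-P_aF_a\|\le4^{-b}$. The real and imaginary parts of the range of $XP_a$ span a real space of dimension $r_a\le q/16$.

We use the following bound [15, Th. II.13]. For a standard Gaussian $q\times r$ matrix, each of the events $\sigma_{\min}<\sqrt q-\sqrt r-t$ (when $r\le q$) and $\sigma_{\max}>\sqrt q+\sqrt r+t$ has probability at most $e^{-t^2/2}$.

Apply it with $t=\sqrt q/4$ to $\sqrt q\,S$ and to its restrictions to the $\ell$ spaces above. Since $q/32\ge5b$, with the stated probability we have $\|S\|\le3\sqrt n$ and $|y|\le2|Sy|$ on the range of every $XP_a$. Consequently,
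$$|XF_ah|\le2|SXF_ah|+(1+2\|S\|)\,4^{-b}\|X\|\,|h|.$$
Moreover, $|SXF_ah|\le\max_{j<\ell}|SXZ^jh|$. Substituting into (6) gives (4). ■

### C. Proof of Theorem 2

Write $\alpha\lesssim\beta$ if $\alpha\le\kappa^c\beta$ for an absolute constant $c$. The event of Lemma 3 fails with probability at most $2\kappa\eta^3\le\eta$. We work on this event.

Fix $v$ and put $R=1+|v|$. Let $h_k$ be $(g_k;0)-(0;g_{k-1})$, padded with zeros to length $T+1$. Then
$$XZ^jh_k=X_jg_k-X_{j+1}g_{k-1},\qquad0\le j<\ell.$$

Regularity gives $|g_k^\circ|\lesssim R$ for the vectors (5). Their mismatch in (3) comes only from $S(\tilde X-X)$, so the optimal value of (3) is $\lesssim\eta^2R^2$. The minimizer therefore satisfies
$$|g_k|\lesssim R,\qquad|S\tilde XZ^jh_k|\lesssim\eta R.$$
It follows that $|SXZ^jh_k|\lesssim\eta R$, and (4) yields $|XZ^\nu h_k|\lesssim\eta R$.

Consider the error in the middle of the $k$th window,
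$$\epsilon_k=X_\nu g_k-x(T-\ell+k+\nu).$$
By (2) and the input constraints,
$$\epsilon_0=0,\qquad\epsilon_k=A\epsilon_{k-1}+XZ^\nu h_k,\qquad X_\ell g_k-x(T+k)=A^{\ell-\nu}\epsilon_k.$$
The powers of $A$ involved have norm at most $\kappa$, so $|\tilde X_\ell g_k-x(T+k)|\lesssim\eta R$.

In both variants of Step 3, the prediction error is thus $\lesssim\eta R$. Hence
$$\Big|\sqrt{\hat J(v)}-\sqrt{J(v)}\Big|\lesssim\eta(1+|v|)\qquad\text{for all }v.$$
Also $|v^\star|^2\le J(0)\lesssim1$ and $|\hat v|^2\le\hat J(0)\lesssim1$. From $\hat J(\hat v)\le\hat J(v^\star)$ we obtain $\sqrt{J(\hat v)}-\sqrt{J^\star}\lesssim\eta$. Since $J^\star\lesssim1$ and $\eta\le1$, the claim follows. ■

### D. Proof of Theorem 3

By Fubini's theorem, it suffices to treat deterministic methods. We first show that an adaptive method is almost never correct by coincidence.

**Lemma 4 (No lucky guesses)** *A Borel procedure selects real-analytic functions $f_1,\dots,f_k,f$ on an open subset of a Euclidean space. Each is selected using the values of the preceding ones at an unknown point $\theta$. For almost every $\theta$, the following holds: if $f(\theta)=0$, then $f$ vanishes at all points near $\theta$ at which $f_1,\dots,f_k$ take the same values as at $\theta$.* ■

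*Proof.* The exceptional set is a countable intersection of projections of Borel sets, so it is Lebesgue measurable. We work on one connected component and use induction on $k$.

For $k=0$, either $f$ vanishes identically or its zero set is null. For $k\ge1$, the function $f_1$ is fixed, and we can omit it if it is constant. Otherwise its critical set is null, and the complement is covered by countably many analytic charts in which $f_1$ is a coordinate. On each slice $f_1=\text{const}$, the induction hypothesis shows that the exceptional set is null. Fubini's theorem completes the step. ■

Now suppose the method uses $q$ products, where $(q+1)\ell+N\le n$. For invertible $M$, write $\theta^M=(MAM^{-1},MB,Mx(0))$. Its state record is $MX$.

*Step 1: Additional information.* We construct nonzero orthogonal vectors $c_0=C^\top,c_1,\dots,c_q$ and reveal each $X^\top c_i$ as soon as $c_i$ is defined. Let $\mathcal C_k=\operatorname{span}(c_0,\dots,c_k)$, and let $\Pi_k$ be the orthogonal projector onto $\mathcal C_k^\perp$. Round $k+1$ is handled as follows.

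- If the method requests $X^\top c$, put $c_{k+1}=\Pi_kc$.
- If it requests $Xg$, reveal this vector and put $c_{k+1}=\Pi_kXg$.
- If the resulting $c_{k+1}$ is zero, call the round *idle*. Use instead a nonzero vector of $\mathcal C_k^\perp$ selected from the earlier information.

This transcript determines all answers to the method. After round $k$, every answer of the form $Xg$ lies in $\mathcal C_k$. Consequently, an invertible symmetric $M$ that fixes $\mathcal C_k$ pointwise gives $\theta^M$ the same transcript as $\theta$ up to round $k$.

*Step 2: The revealed directions are generic.* Call $(c_0,\dots,c_q)$ *good* for $A$ if the vectors
$$(A^\top)^jc_0\quad(0\le j<\ell+N),\qquad(A^\top)^jc_i\quad(0\le j<\ell,\ 1\le i\le q) \tag{7}$$
are linearly independent. Call a shorter tuple good if it can be completed to a good one.

Goodness is equivalent to $\Delta_k(A,c_0,\dots,c_k)\ne0$ for a polynomial $\Delta_k$. To obtain $\Delta_k$, view the Gram determinant of (7) as a polynomial in the missing vectors and sum the squares of its coefficients.

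We claim that the constructed tuple is good for almost every $\theta$. The tuple $(c_0)$ is good if $A^\top$ cyclically permutes a basis containing $c_0$, because $(q+1)\ell+N\le n$. It is therefore good for almost every $A$.

Suppose $(c_0,\dots,c_k)$ is good. The vectors that extend it to a good tuple form a dense set, which is invariant under addition of $\mathcal C_k$. Hence this set contains $c_{k+1}+h$ for arbitrarily small $h\in\mathcal C_k^\perp$. Choose a symmetric $H$ with $H\mathcal C_k=0$, $Hc_{k+1}=h$ and $\|H\|\le3|h|/|c_{k+1}|$.

Given the transcript up to round $k$, we have $c_{k+1}=c(\theta)$, where the function $c(\cdot)$ is either a constant or $\Pi_kX(\cdot)g$. Take $M=I+H$ in the first case and $M=(I+H)^{1/2}$ in the second. In both cases,
$$M\,c(\theta^M)=c_{k+1}+h.$$
Since $(MAM^{-1})^\top=M^{-1}A^\top M$, the tuple $(c_0,\dots,c_k,c(\theta^M))$ is good for $MAM^{-1}$.

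Thus the polynomial $\theta'\mapsto\Delta_{k+1}(A',c_0,\dots,c_k,c(\theta'))$ is nonzero at points arbitrarily close to $\theta$ with the same transcript up to round $k$. Apply Lemma 4 to each of the at most two candidates for $c(\cdot)$. It shows that the polynomial is nonzero at $\theta$, outside a null set. This proves the claim.

*Step 3: A nearby plant with the same revealed rows.* In case (i), $D_\ell$ has full column rank for almost every $\theta$. There are then vectors $\alpha$ and $\beta_j$ with
$$\alpha^\top x(t)+\sum_{j=0}^{\ell-1}\beta_j^\top u(t+j)=\begin{cases}0,&0\le t<T-\ell,\\1,&t=T-\ell.\end{cases} \tag{8}$$
By Step 2, we can choose an arbitrarily small $w$ orthogonal to all vectors in (7) except $(A^\top)^{\ell+N-1}c_0$, and with
$$\tau=CA^{\ell+N-1}w\ne0.$$

For any continuation $v$, define $\xi(0)=x(0)$ and
$$\xi(t+1)=A\xi(t)+Bu(t)+w\rho(t),\qquad\rho(t)=\alpha^\top\xi(t)+\sum_{j=0}^{\ell-1}\beta_j^\top u(t+j),$$
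with zero input after the horizon. By (8), $\rho(t)=0$ for $t<T-\ell$ and $\rho(T-\ell)=1$. Therefore
$$\xi(t)-x(t)=\sum_{s=T-\ell}^{t-1}A^{t-1-s}w\,\rho(s). \tag{9}$$

We now remove the future inputs from the recursion. Put
$$A'=A+w\alpha^\top,\qquad B'=B+\sum_{j=0}^{\ell-1}(A')^jw\beta_j^\top,$$
$$x'(t)=\xi(t)-\sum_{j=1}^{\ell-1}\sum_{i=0}^{j-1}(A')^iw\,\beta_j^\top u(t+j-1-i).$$
Telescoping gives $x'(t+1)=A'x'(t)+B'u(t)$. The parameter $\theta_w=(A',B',x'(0))$ does not depend on $v$, and it tends to $\theta$ as $w\to0$.

Since $(A')^iw\in\operatorname{span}(w,\dots,A^iw)$, the difference $x'(t)-\xi(t)$ is orthogonal to $\mathcal C_q$. By (9), the new record $X'$ thus satisfies $c_i^\top X'=c_i^\top X$ for all $i$. Moreover, for every $v$,
$$Cx'(T+k)=Cx(T+k)\quad(k<N),\qquad Cx'(T+N)=Cx(T+N)+\tau.$$
At the old minimizer $v^\star$, the gradient of the new cost with respect to $v(N-1)$ is $2\tau(CB)^\top$. Since $CB\ne0$ almost everywhere, $\theta_w$ has a different optimal input.

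*Step 4: Matching the remaining answers.* Let the columns of $V$ be the vectors $g$ from the non-idle requests of the form $Xg$. Each corresponding answer has a nonzero component orthogonal to all earlier ones, so $XV$ has full column rank. For small $w$, define
$$M=I+(X-X')V(X'V)^+,$$
with $M=I$ if $V$ is empty. Then $M\to I$ as $w\to0$. Also $MX'V=XV$ and $c_i^\top M=c_i^\top$ for all $i$.

Hence $\theta_w^M$ has the same revealed rows and the same non-idle answers as $\theta$. Its optimal input equals that of $\theta_w$, because $CM=C$.

For an idle request $Xg$, apply Lemma 4 to $|\Pi_kXg|^2$. Outside a null set, the round is also idle at all nearby parameters with the same earlier transcript. Its answer is then determined by the revealed rows. By induction over the rounds, $\theta_w^M$ and $\theta$ have the same transcript when $w$ is small.

Finally, apply Lemma 4 to the analytic function $|v^\star(\cdot)-\hat v|^2$. If $\hat v=v^\star(\theta)$, this function vanishes at $\theta$ but not at the points $\theta_w^M$. This can occur only on a null set, which proves (i).

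*Step 5: The gain.* Steps 1 and 2 use no assumption on $T$ or $U$. Apply them with $\ell=1$, which is possible when $q<n-N$.

The rows of $K$ are linear combinations of $CA,\dots,CA^N$. Furthermore, $K$ is analytic in $\theta$ and not identically zero, so $K\neq0$ almost everywhere. Independence of (7) then gives $K\Pi_q\ne0$.

For $M=I+t\Pi_q$ with small $t\neq0$, the parameter $\theta^M$ has the same transcript, but its gain is $KM^{-1}\ne K$. Lemma 4, applied to the squared Frobenius error of the returned gain, proves (ii). ■

### E. Proof of Theorem 4

Put $d=2\ell-1$, and let $r$ be the largest even integer with $rd\le n-2$. Since $4\ell\le n$, we have $r\ge2$ and $r\ge n/(4\ell)$.

*Step 1: A hidden bit.* Let $W$ be a Haar-distributed orthogonal $r\times r$ matrix. Condition on $k$ adaptive products with $W$ or $W^\top$. An answer $W^\top c=c'$ is equivalent to $Wc'=c$. By invariance and induction, $W$ is therefore uniform among the orthogonal extensions of a known isometry on a subspace of dimension at most $k$; compare [12, Th. 3.1].

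If $k<r$, composing with a reflection that fixes this subspace preserves the conditional law and changes the determinant's sign. So $\det W$ cannot be guessed with probability above $1/2$ from fewer than $r$ products.

*Step 2: A linear system that reveals the bit.* Let $f$ be the last unit vector of $\mathbb R^r$, and put
$$s=1-n^{-6},\qquad G=I-sW,\qquad y=G^{-1}f,\qquad\zeta=f^\top y.$$
From $|y-f|=s|y|$ we obtain
$$\zeta=\tfrac12+\tfrac12(1-s^2)|y|^2. \tag{10}$$

Suppose $\det W=1$. The eigenangles of $W$ in $[0,\pi]$ then have intensity
$$\frac1\pi\Big(1+2\sum_{j=1}^{r/2-1}\cos^2(j\omega)\Big)\le\frac r\pi,$$
see [16, Ch. 3]. With probability at least $1-1/n$, all of them exceed $n^{-2}$. In that case $\|G^{-1}\|\le2n^2$, and (10) gives $\zeta\le1$.

Suppose $\det W=-1$. As $r$ is even, $W$ has the eigenvalue one. A uniformly chosen unit vector $o$ of its eigenspace is uniform on the sphere, by invariance under conjugation. Hence $|o^\top f|\ge n^{-2}$ with probability $1-\mathcal O(1/n)$. Since $o^\top y=n^6o^\top f$, equation (10) gives $\zeta\ge n^2/2$.

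An estimate of $\zeta$ with error at most one therefore reveals $\det W$, except with probability $\mathcal O(1/n)$.

*Step 3: The plant.* If $2\ell-1\le8b$, let $\Pi=I_d$ and let $\varphi\in\mathbb R^d$ be the unit vector with $\varphi_\nu=1$, where indices start at zero. Otherwise, let $\varphi$ be the window of Lemma 2, padded to length $d$. In that case let $\Pi$ be the real orthogonal projector onto the Fourier frequencies $|\omega|<4\pi b/\ell$. In both cases,
$$\operatorname{rank}\Pi\le\min\{2\ell-1,8b\},\qquad|(I-\Pi)Z^j\varphi|\le\eta\quad\text{for all }j. \tag{11}$$
In the second case, these bounds follow by counting frequencies and by Parseval's identity.

Index the state coordinates by $0,\dots,n-1$, with unit vectors $e_i$. Identify the coordinates $1,\dots,rd$ with $\mathbb R^r\otimes\mathbb R^d$, as $r$ consecutive blocks of length $d$. On these coordinates, define
$$M=G\otimes\Pi+I\otimes(I-\Pi),\qquad a=z\otimes\varphi,\qquad z=n^{-7}y.$$
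On the other coordinates, $M$ is the identity and $a$ is zero. Then
$$\|M\|\le2,\qquad\|M^{-1}\|\le n^6,\qquad|z|\le1/n,\qquad\|a\|_\infty\le1/n,\qquad\|a\|_1\le1.$$

Let $F$ be the companion matrix with $Fe_i=e_{i+1}$ for $i<n-1$ and $Fe_{n-1}=a$. With $i_\ast=rd+1$, set
$$A=MFM^{-1},\qquad B=[0,\dots,0,e_0],\qquad C=n^9(e_0+e_{i_\ast})^\top,$$
and record the pulse experiment of Lemma 1.

The Krylov matrix $[e_0,\dots,A^{n-1}e_0]$ equals $M$. So the plant is controllable and $\|D_\ell^{-1}\|\le n^6$. Since $F$ is a contraction in the $1$-norm, $\|A^k\|\le2n^{13/2}$ for all $k$, and every recorded state has norm at most two. The instance is thus $(\ell,n^{10})$-regular.

*Step 4: Simulating the products.* For $j<\ell$, the shifts of $\varphi$ stay inside their blocks, so $F^ja=z\otimes Z^j\varphi$. The record is
$$X=[\,0_{n\times m\ell},\ M,\ Ma,\ MFa,\dots,MF^{\ell-1}a\,].$$
Obtain $\tilde X$ by replacing each column $MF^ja$ with the known vector $n^{-7}f\otimes Z^j\varphi$. The difference in that column is
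$$(z-Gz)\otimes(I-\Pi)Z^j\varphi.$$
By (11), its norm is at most $\eta/n$. Hence $\|\tilde X-X\|\le\eta$.

Only the block $M$ of $\tilde X$ depends on $W$, and neither $U$ nor $C$ does. Every product with $\tilde X$ or $\tilde X^\top$ can therefore be simulated by $\operatorname{rank}\Pi$ products with $W$ or $W^\top$.

*Step 5: A good input reveals the bit.* Put $\xi=M^{-1}x$, and let $v_m$ be the last component of $v$. For $t=T+k$,
$$\xi_0(t+1)=v_m(k),\qquad\xi_i(t+1)=\xi_{i-1}(t)+a_i\xi_{n-1}(t)\quad(i\ge1).$$
The output is $Cx=n^9(\xi_0+\xi_{i_\ast})$, and $\xi(T)=z\otimes Z^{\ell-1}\varphi$.

The choice $v_m(k)=-\xi_{i_\ast-1}(T+k)$, with the other inputs zero, keeps the output at zero. Under it, $\|\xi\|_\infty$ starts at no more than $1/n$ and grows by a factor of at most $1+1/n$ per step. Since $N\le n$, we get $J^\star\le e^2/n\le1$. A successful method thus has $J(\hat v)\le2$.

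Take $k=\ell-\nu\le N$. The vector $a$ vanishes on the coordinates $i_\ast-\ell+1,\dots,i_\ast$. Hence, for every input,
$$\xi_{i_\ast}(T+k)=\xi_{i_\ast-k}(T)=n^{-7}\zeta\varphi_\nu.$$
The bound $J(\hat v)\le2$ now gives
$$\Big|\zeta+\frac{n^7\,\hat v_m(k-1)}{\varphi_\nu}\Big|\le\frac{\sqrt2\,\ell}{n^2}\le1.$$

By Step 2, the method determines $\det W$ with probability at least $2/3-\mathcal O(1/n)>1/2$. If it uses $q$ products, Steps 1 and 4 force $q\operatorname{rank}\Pi\ge r\ge n/(4\ell)$. Together with (11), this is the stated bound. ■

## REFERENCES

[1] R. R. Baghbadorani, P. Mohajerin Esfahani, and S. Grammatico, "Fast adaptive first-order semidefinite programming for data-driven linear quadratic regulation," in *Proc. 32nd Mediterranean Conference on Control and Automation*, 2024.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

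[3] I. Markovsky and P. Rapisarda, "Data-driven simulation and control," *International Journal of Control*, vol. 81, 2008.

[4] M. Rotulo, C. De Persis, and P. Tesi, "Data-driven linear quadratic regulation via semidefinite programming," *IFAC-PapersOnLine*, vol. 53, 2020.

[5] P. Schmitz, M. Schaller, M. Voigt, and K. Worthmann, "Fast and memory-efficient optimization for large-scale data-driven predictive control," arXiv preprint, 2024.

[6] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Transactions on Automatic Control*, vol. 65, 2020.

[7] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Systems Letters*, vol. 6, 2022.

[8] V. Chandrasekaran and M. I. Jordan, "Computational and statistical tradeoffs via convex relaxation," *Proceedings of the National Academy of Sciences*, vol. 110, 2013.

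[9] D. Bertsimas and B. Van Parys, "Sparse high-dimensional regression: Exact scalable algorithms and phase transitions," *The Annals of Statistics*, vol. 48, 2020.

[10] A. Daniely, N. Linial, and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," in *Advances in Neural Information Processing Systems*, 2013.

[11] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. Conference on Learning Theory*, 2020.

[12] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[13] D. Coppersmith, "Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm," *Mathematics of Computation*, vol. 62, 1994.

[14] B. M. Sanandaji, M. B. Wakin, and T. L. Vincent, "Technical report: Observability with random observations," arXiv:1211.4077, 2012.

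[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Elsevier, 2001.

[16] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
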